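\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Minimax Regret of Bandit PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
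\maketitle

\begin{abstract}
In Bandit PCA, a learner plays unit vectors $w_1,\dots,w_T\in\R^d$ and sees only the rewards $w_t^\top G_tw_t$, where the adversarial matrices $G_t$ have rank at most $r$ and eigenvalues in $[0,1]$. Blanchard, Ostrovskii and Saha (2026) showed that the minimax regret is $r\sqrt{dT}$ up to polylogarithmic factors. We give short, self-contained proofs of both halves of their result, and strengthen both. The upper bound, $O(r\sqrt{dT\log(ed)\log(eT)})$, comes from a triangular gain estimator and a multiplicative update whose analysis needs only first and second moments. The lower bound, $\Omega(\min\{r\sqrt{dT},T\})$, loses no logarithmic factor. It comes from an adversary that whitens its gain matrices by their posterior mean, and rests on one integration by parts on a sphere. Neither proof uses epochs or concentration inequalities.
\end{abstract}

\tableofcontents

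\section{Introduction}\label{sec:intro}

Online principal component analysis asks a learner to compete with the top eigenvector of a sum of matrices that arrive one at a time~\cite{WK06,NKW16}. In its bandit version, due to Kot{\l}owski and Neu~\cite{KN19}, the matrices are never shown: the learner sees one value of each quadratic form. Blanchard, Ostrovskii and Saha~\cite{BOS26} recently determined the optimal regret up to logarithmic factors, by two long arguments. This paper replaces both arguments with elementary ones.

\paragraph{Bandit PCA game.}
The game lasts $T$ rounds. In round $t$ an adversary commits to a $d\times d$ matrix $0\preceq G_t\preceq I$ of rank at most $r$. Without seeing it, the learner plays a unit vector $w_t$ and is told the reward $w_t^\top G_tw_t$. Performance is measured by
\begin{equation}\label{eq:regret}
\Reg_T:=\max_{\|x\|=1}\ \E\sum_{t=1}^T\bigl(x^\top G_tx-w_t^\top G_tw_t\bigr).
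\end{equation}

\paragraph{Prior work and challenges.}
Kot{\l}owski and Neu obtained regret $O(d\sqrt{rT\log T})$ by mirror descent on density matrices with the log-determinant regularizer. The rate $r\sqrt{dT}$ is due to~\cite{BOS26}, and we know of no other proof of either of its halves. Table~\ref{tab:bounds} lists the bounds.

For the upper bound, the difficulty is that mirror descent adds the gain estimate to the inverse of the iterate. One large estimate can then destroy positive definiteness, so the estimates must be controlled in operator norm. In~\cite{BOS26} the eigenvalues are grouped into dyadic layers, and each layer is updated on its own schedule of epochs. The analysis uses matrix concentration and an induction showing that eigenvalues stay near their layers.

For the lower bound, the difficulty is that finding one good direction in a hidden subspace is much cheaper than learning the subspace. The adversary of~\cite{BOS26} therefore runs a sequential test for discovered directions and stops rewarding them. Its analysis reduces regret to subspace discovery, reduces that to covariance estimation, and ends with a volume comparison on the Grassmannian and a truncation of the gains.

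\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Reference}&\textbf{Upper bound}&\textbf{Lower bound}\\
\midrule
\cite{KN19}&$d\sqrt{rT\log T}$&$r\sqrt{T/\log T}$\\
\cite{BOS26}&$r\sqrt{dT}\,\log^3(edT)$&$r\sqrt{dT/\log(ed)}\,/\log(eT)$\\
This paper&$r\sqrt{dT\log(ed)\log(eT)}$&$r\sqrt{dT}$\\
\bottomrule
\end{tabular}
\caption{Regret of rank-$r$ Bandit PCA for $T\ge r^2d$, up to constant factors. The lower bound of~\cite{KN19} is stated there for $r=d$.}
\label{tab:bounds}
\end{table}

\paragraph{Our contributions.}
We prove the following two theorems.

\begin{theorem}\label{thm:ub}
Let $T\ge1$ and $r\in[d]$, and suppose that $0\preceq G_t\preceq I$ and $\tr G_t\le r$ in every round. With a stepsize depending only on $d,r,T$, Algorithm~\ref{alg:learner} satisfies, against every adaptive adversary,
\[
\Reg_T\le 7r\sqrt{dT\log(ed)\log(eT)}.
\]
\end{theorem}

\begin{theorem}\label{thm:lb}
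Let $T\ge1$, $d\ge2$ and $r\in[d]$. Against every learner, some adaptive adversary with $0\preceq G_t\preceq I$ and $\rank G_t\le r$ in every round forces
\[
\Reg_T\ge \frac{1}{20000}\min\bigl\{r\sqrt{dT},\,T\bigr\}.
\]
\end{theorem}

These imply the regret bounds in Theorems~1 and~2 of~\cite{BOS26}, the first being attained by a different algorithm. (For $d=1$ the minimax regret is zero.) Theorem~\ref{thm:lb} also removes both logarithmic factors from the lower bound, which was left open in~\cite[Section~5]{BOS26}. The proofs rest on three ideas.
\begin{enumerate}[label=(\roman*)]
\item \textbf{A triangular estimator, applied by congruence.} We estimate $G_t$ by $B_t+B_t^\top$, with $B_t$ triangular in the eigenbasis of the iterate $W_t$, and transform $W_t^{-1}$ by the matrix $I-\eta W_tB_t$. Positive definiteness survives however large the off-diagonal entries of $B_t$ are, and those entries do not affect the determinant. A second-moment bound is then all that is needed.
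\item \textbf{Whitening by the posterior mean.} The adversary transforms each gain matrix so that its expectation given the transcript is a fixed multiple of $I$. Every unit vector the learner can choose then has the same expected reward, so there are no discoveries to detect.
\item \textbf{Integration by parts.} It remains to show that whitening does little harm to a random vector of the hidden subspace. This follows from the divergence theorem and a Fisher information computation, which works for bounded gains and all $d,r,T$ at once.\footnote{In~\cite{BOS26}, small ranks and extreme horizons are referred to the lower bound for multi-armed bandits. We do not use that reduction. It needs further justification, since a learner allowed any unit vector can read a whole diagonal $0/1$ matrix from one reward.}
\end{enumerate}

\paragraph{Origins of the techniques.}
The log-determinant potential, the coin that separates diagonal from off-diagonal rounds, and the use of random signs come from~\cite{KN19}. Exploring nested top eigenspaces in order to estimate L-shaped blocks of $G_t$ is the idea of~\cite{BOS26}; our sampling rule is a version of theirs with one eigenvector per layer. From~\cite{BOS26} we also take the hidden random subspace, the random comparator inside it, the aim of suppressing what has been learned, and the use of random projectors and a random scalar as noise. In variational inference, second-order corrections that preserve positive definiteness and updates of triangular factors appear in~\cite{LSK20} and~\cite{Tan21}, respectively. Our integration by parts is the one behind the van Trees inequality~\cite{GL95}. In quantum tomography, \cite{KLMR26,NZ26} recently used Fisher information as an alternative to the posterior argument of~\cite{CHL23}, on which~\cite{BOS26} builds. To our knowledge, the use of (i) and (ii) for this problem is new. No result of these papers is used in the proofs.

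\section{Problem statement}\label{sec:problem}

\paragraph{Notation.}
Let $[d]=\{1,\dots,d\}$ and $\ip{A}{B}=\tr(A^\top B)$. Vector norms are Euclidean and logarithms are natural. We identify the Grassmannian $\Gr(k,N)$ with the set of rank-$k$ orthogonal projectors on $\R^N$. If $\Pi\sim\Unif(\Gr(k,N))$, then $\E\Pi=\frac kNI$, and the law $\cB_{k,N}$ of $v^\top\Pi v$ is the same for all unit vectors $v$. It is the point mass at $1$ if $k=N$, and $\mathrm{Beta}(\frac k2,\frac{N-k}2)$ otherwise. In particular,
\begin{equation}\label{eq:beta}
\E[1/\beta]=\frac{N-2}{k-2}\qquad\text{for }\beta\sim\cB_{k,N},\ k>2.
\end{equation}

\paragraph{General Bandit PCA protocol.}
An adaptive adversary chooses $0\preceq G_t\preceq I$ as a function of $w_1,\dots,w_{t-1}$ and a private random seed. We call it a \emph{rank-$r$ adversary} if always $\rank G_t\le r$. This implies $\tr G_t\le r$, which is the nuclear-norm condition of~\cite{BOS26} and is all that the upper bound uses. The learner chooses $w_t$ as a function of its own seed $\omega$ and the past rewards $\ell_s:=w_s^\top G_sw_s$, $s<t$. Our algorithm plays unit vectors, while the lower bound allows any $\|w_t\|\le1$. The expectation in~\eqref{eq:regret} is over both seeds.

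\section{Near-optimal algorithm for Bandit PCA}\label{sec:ub}

\subsection{Algorithm construction}

Algorithm~\ref{alg:learner} maintains a positive definite matrix $W_t$ of trace one.

\begin{algorithm}[ht]
\caption{Triangular updates with nested exploration}\label{alg:learner}
\DontPrintSemicolon
\KwIn{stepsize $\eta\in(0,\frac12]$}
$W_1:=I/d$\;
\For{$t=1,\dots,T$}{
Write $W_t=\sum_i\lambda_iu_iu_i^\top$ with $(u_i)$ orthonormal and $\lambda_1\ge\dots\ge\lambda_d>\lambda_{d+1}:=0$\;
Put $\pi_k:=k(\lambda_k-\lambda_{k+1})$ and $q_j:=\sum_{k\ge j}\pi_k$ for $j,k\in[d]$\;
\eIf{a fair coin shows heads \textup{(diagonal round)}}{
Draw $i\sim(\lambda_1,\dots,\lambda_d)$, play $w_t:=u_i$ and observe $\ell_t$\;
$B_t:=\lambda_i^{-1}\ell_t\,u_iu_i^\top$\;
}{
Draw $K\sim(\pi_1,\dots,\pi_d)$ and independent uniform signs $\sigma_1,\dots,\sigma_d$\;
Play $w_t:=K^{-1/2}\sum_{i\le K}\sigma_iu_i$ and observe $\ell_t$\;
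$B_t:=K\ell_t\sum_{i<j\le K}q_j^{-1}\sigma_i\sigma_j\,u_ju_i^\top$\;
}
$M_t:=(I-\eta W_tB_t)^\top\,W_t^{-1}\,(I-\eta W_tB_t)$\;
$W_{t+1}:=(M_t+c_tI)^{-1}$, where $c_t>-\lambda_{\min}(M_t)$ is such that $\tr W_{t+1}=1$\;
}
\end{algorithm}

\paragraph{Sampling scheme.}
Summation by parts gives $\sum_k\pi_k=\sum_k\lambda_k=1$, so $\pi$ is a probability vector. An off-diagonal round senses the entries $(j,i)$ with $i<j$ whenever $K\ge j$. This has probability
\begin{equation}\label{eq:q}
q_j\ \ge\ j\sum_{k\ge j}(\lambda_k-\lambda_{k+1})\ =\ j\lambda_j .
\end{equation}
The factor $j$ is what keeps the variance small.

\paragraph{Update.}
Expanding the product gives
\begin{equation}\label{eq:expand}
M_t=W_t^{-1}-\eta(B_t+B_t^\top)+\eta^2B_t^\top W_tB_t ,
\end{equation}
which is the mirror descent step of~\cite{KN19} plus a quadratic term. The shift $c_t$ exists and is unique, since $\tr(M_t+cI)^{-1}$ decreases continuously from $\infty$ to $0$ on $c>-\lambda_{\min}(M_t)$.

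\subsection{Proof of Theorem~\ref{thm:ub}}

Let $\E_t$ denote expectation given the first $t-1$ rounds and $G_t$.

\paragraph{Step 1: Moments of the estimator.}
The following lemma is a direct computation, carried out in Appendix~\ref{app:ub}.

\begin{lemma}[One round]\label{lem:moments}
If $0\preceq G_t\preceq I$ and $\tr G_t\le r$, then
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\E_t[w_tw_t^\top]=W_t$;
\item $\E_t[B_t+B_t^\top]=G_t$;
\item $\E_t[B_t^\top W_tB_t]\preceq\frac12(1+15r^2\log d)\,I$;
\item $\det(I-\eta W_tB_t)\ge\frac12$, and $-2\,\E_t\log\det(I-\eta W_tB_t)\le\eta\ip{W_t}{G_t}+\eta^2$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2: The potential.}
Fix a unit vector $x$ and let $U:=(1-\frac1T)xx^\top+\frac1{dT}I$, so that $\tr U=1$. For $M\succ0$ put
\[
\Psi(M):=\ip{U}{M}-\log\det(UM)-d .
\]
This is the sum of $z-\log z-1$ over the eigenvalues $z$ of $U^{1/2}MU^{1/2}$, so $\Psi\ge0$. Also $\Psi(W_1^{-1})=-\log\det(dU)\le d\log T$.

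By (d), $M_t\succ0$. The function $c\mapsto\Psi(M_t+cI)$ is convex, and its derivative $1-\tr(M_t+cI)^{-1}$ vanishes at $c_t$. Hence $\Psi(W_{t+1}^{-1})\le\Psi(M_t)$. Using~\eqref{eq:expand} for the linear term and the product form of $M_t$ for the determinant, we get the identity
\[
\Psi(M_t)=\Psi(W_t^{-1})-\eta\ip{U}{B_t+B_t^\top}+\eta^2\ip{U}{B_t^\top W_tB_t}-2\log\det(I-\eta W_tB_t).
\]
Parts (b), (c) and (d) now give
\begin{equation}\label{eq:step}
\E_t\Psi(W_{t+1}^{-1})\le\Psi(W_t^{-1})-\eta\ip{U-W_t}{G_t}+8\eta^2r^2\log(ed).
\end{equation}

\paragraph{Step 3: From the potential to the regret.}
We have $\ip{U}{G_t}\ge x^\top G_tx-\frac1T$, and $\ip{W_t}{G_t}=\E_t\ell_t$ by (a). Take expectations in~\eqref{eq:step}, which are finite by induction, and sum over $t$. Since $x$ was arbitrary,
\[
\Reg_T\le\frac{d\log T}{\eta}+8\eta r^2T\log(ed)+1 .
\]
Let $\eta_*:=\sqrt{d\log(eT)/(8r^2T\log(ed))}$ and $\eta:=\min\{\eta_*,\frac12\}$. If $\eta_*\le\frac12$, the theorem follows because $2\sqrt8+1<7$. Otherwise $T\le d\log(eT)$, and $\Reg_T\le T\le\sqrt{dT\log(eT)}$. \qed

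\section{Lower bound for Bandit PCA}\label{sec:lb}

We first build an adversary of a convenient rank $2k\ge r$, and reduce the rank to $r$ at the end.

\subsection{Adaptive adversary construction}\label{sec:adversary}

\paragraph{Parameters.}
Set
\begin{gather*}
m:=\bigl\lceil200\max\{r,\sqrt{T/d}\}\bigr\rceil,\qquad k:=\min\{m,d\},\qquad p:=\max\{1,\lfloor k/4\rfloor\},\\
a:=k/m\le1,\qquad \nu:=d/m,\qquad n:=d-p+1 .
\end{gather*}
Then $r\le k$, and
\begin{equation}\label{eq:params}
p\ge\tfrac17k,\qquad n\ge\tfrac34d,\qquad (1+\nu)p\le\tfrac23n .
\end{equation}
Indeed, if $k\ge4$ then $k/7\le p\le k/4$, so both $p$ and $\nu p$ are at most $d/4$. Otherwise $k=d\in\{2,3\}$, $p=1$, $n=d$ and $\nu\le3/200$.

Algorithm~\ref{alg:adversary} hides a rank-$p$ projector $P$ behind a fresh random projector and a fresh random scalar. The scalar has density
\[
f(z):=3\max\{1-z,0\}^2,\qquad z>0 .
\]
Thus it lies in $(0,1)$ and has mean $\frac14$, and $f$ is continuously differentiable on $(0,\infty)$.

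\begin{algorithm}[ht]
\caption{Whitening adversary}\label{alg:adversary}
\DontPrintSemicolon
Draw $P\sim\Unif(\Gr(p,d))$ and set $L_0\equiv1$\;
\For{$t=1,\dots,T$}{
$\widehat P_t:=\int XL_{t-1}(X)\,dX\big/\int L_{t-1}(X)\,dX$, where $dX$ is uniform on $\Gr(p,d)$\;
$A_t:=(I+\nu\widehat P_t)^{-1/2}$\;
Draw $\Pi_t\sim\Unif(\Gr(k,d))$ and $\zeta_t\sim f$ independently\;
Select $G_t:=\frac12\zeta_t\,A_t(\Pi_t+aP)A_t$\;
Receive $w_t$ and put $v_t:=A_tw_t/\|A_tw_t\|$ (a fixed unit vector if $w_t=0$)\;
Record $\beta_t:=v_t^\top\Pi_tv_t$ and $y_t:=\zeta_t\,\mu_t(P)$, where $\mu_t(X):=\beta_t+a\,v_t^\top Xv_t$\;
$L_t(X):=L_{t-1}(X)\,f\bigl(y_t/\mu_t(X)\bigr)/\mu_t(X)$ for $X\succeq0$\;
}
\end{algorithm}

Almost surely $L_{t-1}$ is continuous and positive at $P$, so $\widehat P_t$ is well defined; on the remaining null set put $\widehat P_t=0$. Since $0\prec A_t\preceq I$ and $a\le1$, we always have $0\preceq G_t\preceq I$ and $\rank G_t\le k+p\le2k$.

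\paragraph{The transcript.}
Fix a learner with seed $\omega$, and let $H_t:=(\omega,\beta_1,y_1,\dots,\beta_t,y_t)$. The reward in round $t$ is $\ell_t=\frac12\|A_tw_t\|^2y_t$. By induction, $A_t$, $w_t$ and $v_t$ are therefore functions of $H_{t-1}$. Given $P$ and $H_{t-1}$, the variable $\beta_t$ has law $\cB_{k,d}$. Given $\beta_t$ as well, $y_t$ has density $y\mapsto f(y/\mu_t(P))/\mu_t(P)$. So, given $P$, the transcript $H_t$ has density $L_t(P)$ with respect to
\[
\rho_t:=\mathrm{Law}(\omega)\otimes\bigl(\cB_{k,d}\otimes\mathrm{Leb}_{(0,\infty)}\bigr)^{\otimes t},
\]
a measure that does not depend on $P$. By Bayes' formula,
\begin{equation}\label{eq:posterior}
\widehat P_t=\E[P\mid H_{t-1}].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lb}}

Given $P$, let the comparator $u$ be a uniform unit vector in the range of $P$, independent of everything else.

\paragraph{The learner's reward.}
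Averaging over $\Pi_t$ and $\zeta_t$, and using $a=\nu k/d$, gives
\begin{equation}\label{eq:mean}
\E[G_t\mid P,u,H_{t-1}]=\frac{k}{8d}\,A_t(I+\nu P)A_t .
\end{equation}
By~\eqref{eq:posterior} and the definition of $A_t$, it follows that $\E[G_t\mid H_{t-1}]=\frac k{8d}I$. Whatever the learner does,
\begin{equation}\label{eq:learner}
\E[w_t^\top G_tw_t]\le\frac k{8d}.
\end{equation}

\paragraph{The comparator's reward.}
The next lemma, proved in Appendix~\ref{app:hidden}, says that the transcript cannot confine $u$ to a small subspace.

\begin{lemma}[The comparator stays hidden]\label{lem:hidden}
Let $Q$ be a symmetric matrix determined by $H_T$, with $0\preceq Q\preceq bI$ for a constant $b$. Then
\[
\E[u^\top Qu]\le\frac{\E\tr Q}{n}+\frac b{12}.
\]
\end{lemma}

We apply it to $Q_t:=I-A_t$. For $s\ge0$ we have $0\le1-(1+s)^{-1/2}\le\min\{\frac s2,\frac s{1+s}\}$. Since $0\preceq\widehat P_t\preceq I$ and $\tr\widehat P_t=p$, this gives
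\[
\tr Q_t\le\frac{\nu p}2,\qquad 0\preceq Q_t\preceq\frac{\nu}{1+\nu}I .
\]
Next, $I+\nu P\succeq(1+\nu)uu^\top$, so
\[
u^\top A_t(I+\nu P)A_tu\ \ge\ (1+\nu)(1-u^\top Q_tu)^2\ \ge\ (1+\nu)(1-2u^\top Q_tu).
\]
Combining this with~\eqref{eq:mean}, Lemma~\ref{lem:hidden} and~\eqref{eq:params}, we obtain
\begin{equation}\label{eq:comparator}
\E[u^\top G_tu]\ \ge\ \frac k{8d}\Bigl(1+\nu-\nu\,\frac{(1+\nu)p}{n}-\frac\nu6\Bigr)\ \ge\ \frac k{8d}\Bigl(1+\frac\nu6\Bigr).
\end{equation}
By~\eqref{eq:learner} and~\eqref{eq:comparator},
\[
\E\sum_{t=1}^T\bigl(u^\top G_tu-w_t^\top G_tw_t\bigr)\ \ge\ \frac{k\nu T}{48d}\ =\ \frac{kT}{48m}.
\]
The same bound holds conditionally on some value of $(P,u)$. Fixing that value makes $u$ a deterministic comparator. Thus every learner has regret at least $kT/(48m)$ against some rank-$2k$ adversary.

\paragraph{From rank $2k$ to rank $r$.}
The last ingredient is proved in Appendix~\ref{app:rank}.

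\begin{lemma}[Rank reduction]\label{lem:rank}
Let $r\le R$ be positive integers. If every learner has regret at least $\Delta$ against some rank-$R$ adversary, then every learner has regret at least $r\Delta/R$ against some rank-$r$ adversary.
\end{lemma}

Take $R=2k$. Since $m\le201\max\{r,\sqrt{T/d}\}$, some rank-$r$ adversary forces
\[
\Reg_T\ \ge\ \frac{rT}{96m}\ \ge\ \frac{\min\{T,\,r\sqrt{dT}\}}{96\cdot201},
\]
and $96\cdot201<20000$. \qed

\section{Conclusion and perspectives}

For all $d\ge2$, $r\in[d]$ and $T\ge1$, the minimax regret is at least a constant times $\min\{r\sqrt{dT},T\}$, and exceeds this quantity by a factor of at most $O(\sqrt{\log(ed)\log(eT)})$.

\paragraph{The remaining logarithms.}
The factor $\log d$ in Theorem~\ref{thm:ub} is the harmonic sum that bounds $\sum_j\lambda_j/q_j$, and the factor $\log T$ comes from the initial potential. We do not know whether either is necessary.

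\paragraph{Computational complexity.}
A direct implementation of Algorithm~\ref{alg:learner} computes one eigendecomposition per round, at cost $O(d^3)$. We do not recover the amortized cost $O(d^2\log(ed))$ that~\cite{BOS26} establish separately for their algorithm.

\paragraph{Oblivious adversaries.}
Like the adversary of~\cite{BOS26}, ours reacts to the learner's past actions. Our argument does not decide whether Theorem~\ref{thm:lb} holds for gain sequences fixed in advance.

\appendix

\section{Proof of the lemma for the upper bound}\label{app:ub}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Drop the index $t$ and use coordinates in the basis $u_1,\dots,u_d$, so that $W=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Write $\E_{\rm diag}$ and $\E_{\rm off}$ for expectation given the type of round; $\E_t$ is their average. In a diagonal round with index $i$, the only possibly nonzero entry of $B$ is $B_{ii}=G_{ii}/\lambda_i$. In an off-diagonal round, $B$ is strictly lower triangular, with
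\[
B_{ji}=\frac{\mathbf 1[K\ge j]}{q_j}\,Y\sigma_i\sigma_j\quad(i<j),\qquad\text{where}\quad Y:=K\ell=\sum_{i',j'\le K}\sigma_{i'}\sigma_{j'}G_{i'j'} .
\]

(a) Clearly $\E_{\rm diag}[ww^\top]=W$. The matrix $\E_{\rm off}[ww^\top]$ is diagonal, with $i$th entry $\sum_{k\ge i}\pi_k/k=\lambda_i$.

(b) We have $\E_{\rm diag}[B_{ii}]=G_{ii}$, so $\E_t[2B_{ii}]=G_{ii}$. For $i<j\le K$ we have $\E_{\rm off}[Y\sigma_i\sigma_j\mid K]=2G_{ij}$. As $\Pp[K\ge j]=q_j$, this gives $\E_t[B_{ji}]=G_{ij}$, while $B_{ij}=0$.

(c) Fix a unit vector $x$, so that $x^\top B^\top WBx=\sum_j\lambda_j(Bx)_j^2$. In a diagonal round this has expectation $\sum_iG_{ii}^2x_i^2\le1$. In an off-diagonal round,
\[
(Bx)_j^2=\frac{\mathbf 1[K\ge j]}{q_j^2}\,Y^2Z_j^2,\qquad\text{where}\quad Z_j:=\sum_{i<j}\sigma_ix_i .
\]
For every $g\in\R^d$ we have $\E(\sum_i\sigma_ig_i)^6\le15\|g\|^6$, because replacing the signs by standard Gaussians can only increase each term of the expansion. Hence $\|Z_j\|_{L^6}^2\le15^{1/3}$. Now condition on $K$ and write $G=\sum_lg_lg_l^\top$, with $\sum_l\|g_l\|^2=\tr G\le r$. Then $Y=\sum_l(\sum_{i\le K}\sigma_ig_{l,i})^2$, and the triangle inequality gives $\|Y\|_{L^3}\le15^{1/3}r$. By H\"older's inequality,
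\[
\E_{\rm off}[Y^2Z_j^2\mid K]\le\|Y\|_{L^3}^2\|Z_j\|_{L^6}^2\le15r^2 .
\]
Since $Z_1=0$, inequality~\eqref{eq:q} yields
\[
\E_{\rm off}[x^\top B^\top WBx]\le15r^2\sum_{j=2}^d\frac{\lambda_j}{q_j}\le15r^2\sum_{j=2}^d\frac1j\le15r^2\log d .
\]

(d) In an off-diagonal round $WB$ is strictly lower triangular, so $\det(I-\eta WB)=1$. In a diagonal round with index $i$, the determinant is $1-\eta G_{ii}\ge\frac12$. Using $-\log(1-z)\le z+z^2$ on $[0,\frac12]$,
\[
-2\,\E_t\log\det(I-\eta WB)=-\sum_i\lambda_i\log(1-\eta G_{ii})\le\eta\ip{W}{G}+\eta^2 .\qedhere
\]
\end{proof}

\section{Proofs of the lemmas for the lower bound}\label{app:lb}

\subsection{The comparator stays hidden}\label{app:hidden}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Let $P':=P-uu^\top$. The pair $(P,u)$ can be generated from a uniform orthonormal $p$-frame, with $u$ its first vector and $P$ the projector onto its span. So, given $P'$, the vector $u$ is uniform on the unit sphere $\mathbb S$ of $\ker P'$, a space of dimension $n\ge2$.

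\medskip\noindent\textbf{Step 1: The score.}
Fix $P'$ and a value of $H_T$. This fixes $Q$ and all of $v_t$, $\beta_t>0$ and $y_t>0$. The function $L(u):=L_T(P'+uu^\top)$ is nonnegative and continuously differentiable on $\R^d$. Write $\mu_t=\mu_t(P'+uu^\top)$. Where $L>0$, we have $\nabla L=LS$ with
\[
S:=\sum_{t=1}^T\psi\Bigl(\frac{y_t}{\mu_t}\Bigr)\frac{2a\,(u^\top v_t)}{\mu_t}\,v_t,
\qquad
\psi(z):=-1-\frac{zf'(z)}{f(z)}=\frac{3z-1}{1-z}.
\]
Where $L=0$ the gradient vanishes, since $L\ge0$. Setting $S=0$ there, we have $\nabla L=LS$ everywhere.

\medskip\noindent\textbf{Step 2: Integration by parts.}
The vector field $\xi(u):=(I-P'-uu^\top)Qu$ is tangent to $\mathbb S$ and has norm at most $b$. For a unit tangent vector $e$ at $u$, its derivative in the direction $e$ satisfies $e^\top D_e\xi=e^\top Qe-u^\top Qu$. Summing over an orthonormal basis of the $(n-1)$-dimensional tangent space gives
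\[
\dv_{\mathbb S}\xi=\tr\bigl((I-P')Q\bigr)-n\,u^\top Qu\ \le\ \tr Q-n\,u^\top Qu .
\]
The divergence of $L\xi$ integrates to zero over $\mathbb S$. Therefore
\[
\int_{\mathbb S}\bigl(n\,u^\top Qu-\tr Q\bigr)L\,du\ \le\ \int_{\mathbb S}\xi^\top\nabla L\,du\ \le\ b\int_{\mathbb S}\|S\|\,L\,du ,
\]
where $du$ is the uniform probability measure. Integrate over the law of $P'$, and over the transcript with respect to $\rho_T$. Since $L$ is the density of $H_T$ given $(P',u)$, we get
\begin{equation}\label{eq:parts}
n\,\E[u^\top Qu]-\E\tr Q\ \le\ b\,\E\|S\| .
\end{equation}

\medskip\noindent\textbf{Step 3: The Fisher information.}
In the game, $y_t/\mu_t=\zeta_t$, which is independent of $(P,u,H_{t-1},\beta_t)$. Moreover,
\[
\E\psi(\zeta_t)=3\int_0^1(3z-1)(1-z)\,dz=0,\qquad
\E\psi(\zeta_t)^2=3\int_0^1(3z-1)^2\,dz=3 .
\]
So the terms of $S$ are martingale differences, and the $t$th term has second moment
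\[
12a^2\,\E\frac{(u^\top v_t)^2}{\mu_t^2}\ =\ \frac{12a^2}{p}\,\E\frac{v_t^\top Pv_t}{\mu_t^2}\ \le\ \frac{12a^2}{p}\,\E\frac1{\beta_t}.
\]
The equality holds because $u$ is independent of the game given $P$, so that $\E[uu^\top\mid P,H_T]=P/p$. For the inequality, note that $\mu_t\ge\beta_t$. Also $\mu_t\ge v_t^\top Pv_t$, because either $k=m$ and $a=1$, or $k=d$ and $\beta_t=1$.

In both cases $\E[1/\beta_t]\le\frac{3d}{2k}$; in the first this follows from~\eqref{eq:beta} and $k=m\ge200$. With $a=k/m$, $p\ge k/7$ and $m^2\ge40000\,T/d$, we conclude that
\[
\E\|S\|^2\ \le\ 12\,T\cdot\frac{k^2}{m^2}\cdot\frac7k\cdot\frac{3d}{2k}\ =\ \frac{126\,dT}{m^2}\ \le\ \Bigl(\frac d{16}\Bigr)^2 .
\]
Hence $\E\|S\|\le d/16\le n/12$ by~\eqref{eq:params}, and~\eqref{eq:parts} gives the lemma.
\end{proof}

\subsection{Rank reduction}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Fix a learner $\cA$. Let $\cA'$ be the learner that runs $\cA$, but multiplies each reward by a fresh $\cB_{r,R}$ variable before passing it on. Take a rank-$R$ adversary against which $\cA'$ has regret at least $\Delta$, and modify it as follows. When it selects $G_t=X_tX_t^\top$ with $X_t\in\R^{d\times R}$, draw a fresh $\Pi'_t\sim\Unif(\Gr(r,R))$ and select
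\[
G_t':=X_t\Pi'_tX_t^\top
\]
instead. Then $0\preceq G_t'\preceq G_t$ and $\rank G_t'\le r$.

Given the past, $X_t$ and $w_t$, the reward $w_t^\top G_t'w_t$ is distributed as $w_t^\top G_tw_t$ times a $\cB_{r,R}$ variable. So the sequence $(G_t,w_t)_{t\le T}$ has the same law when $\cA$ faces the modified adversary as when $\cA'$ faces the original one. Under the same conditioning, $G_t'$ has mean $\frac rRG_t$. The regret of $\cA$ is therefore exactly $r/R$ times that of $\cA'$.
\end{proof}

\end{document}
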